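# A Short Proof of Learning Rates for Stochastic Gradient Descent with Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lei and Tang established high-probability rates for the population gradients of stochastic gradient descent (SGD) with smooth nonconvex losses. Their proof combines three martingale inequalities, McDiarmid's inequality, symmetrization and an entropy integral for Rademacher chaos. We prove the same theorem, under the same assumptions and without losing a logarithmic factor, from one elementary scalar inequality used twice and one finite net. The key step is a one-sided comparison of gradient norms that retains the empirical second moment. It leaves enough room to dispense with both chaining and vector-valued concentration. As a byproduct, the rate $\widetilde O(\sqrt{d/n})$ improves to $\widetilde O(d/n)$ if SGD is run longer, where $d$ is the dimension and $n$ is the sample size.

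**Index Terms**—Stochastic Gradient Descent, Learning Rates, Nonconvex Optimization, Empirical Bernstein Inequalities

## 1 Introduction

SGD works with an empirical risk, but its output is judged by the population risk. For a nonconvex loss, the natural question is how small the population gradient becomes along the iterates. The answer involves a computational error, because the empirical gradient does not vanish after finitely many steps. It also involves a statistical error, because the iterates depend on the sample.

Lei and Tang [1, Theorem 5] controlled both errors with high probability for the step sizes $\eta_t=\eta_1t^{-\theta}$, $\theta\in(0,1)$. They confine the iterates to a ball of radius $R$ and show that the squared deviation of gradients on this ball is of order $R^2d/n$. For $\theta>1/2$ their radius is of order $(n/d)^{1/4}$, which gives exactly the claimed rate $\sqrt{d/n}$. Neither estimate can therefore be relaxed. The radius is obtained from a vector martingale inequality, and the logarithm-free deviation bound from chaining.

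This paper shows that both tools can be avoided. The bounded-variance assumption, which [1] uses only to analyze the algorithm, also controls the statistical error. Once it is used there, the radius enters through $R^2(d/n)^2$, up to logarithms, in place of $R^2d/n$. The proof then simplifies in three ways.

- A logarithmic loss is harmless, so a single net replaces chaining.
- A radius of order $(n/d)^{1/2}$ suffices. The length of the SGD path gives such a radius, and one inequality bounds it together with the computational error.
- Only an upper bound on the population gradient norm is needed. At each net point we test one deterministic direction, so all concentration is scalar.

The argument uses no lemma of [1], and its only probabilistic inputs are Markov's inequality and the union bound.

Section 2 fixes the setting, and Section 3 gives the comparison of gradient norms. Section 4 states the learning rates, Section 5 discusses earlier work, and Section 6 concludes. Complete proofs follow in the Supplemental Material.

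## 2 Problem Formulation

We work in the setting of [1]. The sample $S=\{z_1,\ldots,z_n\}$ consists of independent draws from a distribution $\rho$ on $\mathcal Z$. For a differentiable loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, the population and empirical risks are

$$F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)],\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i).$$

Given deterministic step sizes $\eta_t>0$, SGD starts at $\mathbf w_1=0$ and iterates

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf g_t,\qquad \mathbf g_t=\nabla f(\mathbf w_t;z_{j_t}).\tag{1}$$

The indices $j_t$ are uniform on $\{1,\ldots,n\}$ and independent of each other and of $S$. We write $\mathbb E_t$ for expectation given $S,j_1,\ldots,j_{t-1}$, and put $\mathbf h_t=\nabla F_S(\mathbf w_t)=\mathbb E_t[\mathbf g_t]$.

Let $\|\cdot\|$ be the Euclidean norm and $B_R$ the closed ball of radius $R$ about the origin. As in [1], the quantities $b=\sup_zf(0;z)$ and $\tilde b=\sup_z\|\nabla f(0;z)\|$ are finite. For an iteration number $T\ge1$ and $\delta\in(0,1)$, we abbreviate

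$$A=\sum_{t=1}^T\eta_t,\qquad Q=\sum_{t=1}^T\eta_t^2,\qquad m=\frac nd,\qquad \ell=\log\frac2\delta .$$

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $b,\tilde b,\eta_1,\theta$, on $L,G,\sigma$ below, and on the constants in the choice of $T$. They do not otherwise depend on $n$, $d$ or $\delta$. The notation $\widetilde O$ also hides logarithms.

### 2.1 Assumptions

The following are Assumptions 1–3 of [1]. Conditions on the iterates are understood to hold almost surely.

**Assumption 1.** For every $z$, the map $\mathbf w\mapsto\nabla f(\mathbf w;z)$ is $L$-Lipschitz, where $L>0$.

**Assumption 2.** There is $G>0$ with $\sqrt{\eta_t}\,\|\nabla f(\mathbf w_t;z)\|\le G$ for all $t$ and $z$.

**Assumption 3.** There is $\sigma>0$ with $\mathbb E_t\|\mathbf g_t-\mathbf h_t\|^2\le\sigma^2$ for all $t$.

Assumption 1 gives $\|\nabla f(\mathbf w;z)\|\le LR+\tilde b$ on $B_R$. In particular, $\nabla F(\mathbf w)=\mathbb E_z[\nabla f(\mathbf w;z)]$ by dominated convergence. Assumption 3 is equivalent to

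$$\frac1n\sum_{i=1}^n\|\nabla f(\mathbf w_t;z_i)\|^2=\mathbb E_t\|\mathbf g_t\|^2\le\|\mathbf h_t\|^2+\sigma^2.\tag{2}$$

## 3 Uniform Comparison of Gradients

We compare the norms of $\nabla F$ and $\nabla F_S$ directly, without estimating the difference of the two vectors. The following lemma is proved in Section II.

**Lemma 1.** *Let Assumption 1 hold and let $R,M>0$. Let $K\subseteq B_R$ be a nonempty deterministic set such that $\|\nabla f(\mathbf w;z)\|\le M$ for all $\mathbf w\in K$ and $z\in\mathcal Z$. With probability at least $1-\delta/2$, every $\mathbf w\in K$ satisfies*

$$\|\nabla F(\mathbf w)\|\le\|\nabla F_S(\mathbf w)\|+\frac1{2Mn}\sum_{i=1}^n\|\nabla f(\mathbf w;z_i)\|^2+M\varepsilon,\tag{3}$$

*where $\varepsilon=\big(3+2\log(1+2mLR/M)+2\ell\big)/m$.*

**Remark 1.** The worst-case gradient bound $M$ is multiplied by $\varepsilon=\widetilde O(d/n)$. In [1, Corollary 2] it is multiplied by a factor of order $\sqrt{d/n}$. The price is the empirical second moment in (3), which at an SGD iterate is exactly the quantity bounded in (2).

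## 4 Learning Rates

### 4.1 General nonconvex objective functions

The next lemma bounds the computational error and the iterates together. It is proved in Section III.1.

**Lemma 2.** *Let Assumptions 1–3 hold and let $\eta_t\le1/(2L)$ for all $t$. Put $D=4b+8L\sigma^2Q+32G^2\ell$. With probability at least $1-\delta/2$,*

$$\sum_{t=1}^T\eta_t\|\mathbf h_t\|^2\le D\qquad\text{and}\qquad\max_{t\le T}\|\mathbf w_t\|^2\le\frac{A^2D}{LQ}.$$

We measure performance by

$$\mathcal E_T=\frac1A\sum_{t=1}^T\eta_t\|\nabla F(\mathbf w_t)\|^2.$$

The main theorem is proved in Section III.2.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(0,1)$ and $\eta_1\le1/(2L)$. Take $T\asymp(n/d)^{\frac1{2(1-\theta)}}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_T=O\Big(\sqrt{d/n}\,\big(Q+\log^3(2/\delta)\big)\Big).\tag{4}$$

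*In particular,*

$$\mathcal E_T=\begin{cases}O\big((n/d)^{\frac{\theta}{2(\theta-1)}}\log^3(2/\delta)\big),&\theta<1/2,\\[2pt] O\big(\sqrt{d/n}\,\log(2T/\delta)\log^3(2/\delta)\big),&\theta=1/2,\\[2pt] O\big(\sqrt{d/n}\,\log^3(2/\delta)\big),&\theta>1/2.\end{cases}\tag{5}$$

**Remark 2.** The bound (5) is Theorem 5 of [1]. We write $2/\delta$ for $1/\delta$ so that the constants remain uniform as $\delta\to1$. For $\delta\le1/2$ the two forms agree up to absolute constants. The bound (4) is slightly sharper than (5) when $\theta\le1/2$, since the confidence term is added to $Q$ and does not multiply it.

The same two lemmas give a faster rate for a longer run. The proof is in Section III.3.

**Proposition 4.** *Let Assumptions 1–3 hold, and let $\eta_t=\eta_1/\sqrt t$ with $\eta_1\le1/(2L)$. Take $T\asymp(n/d)^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_T=O\Big(\frac dn\log^2\frac{2+n/d}{\delta}\Big).$$

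### 4.2 Sketch of the proof

Both lemmas come from the inequality $e^{-x-x^2}\le1-x$ for $x\le1/2$. With high probability, it bounds a sum of conditional means by the observed sum and the observed squares (Lemma I.1).

For Lemma 1, we apply it to the components of the sample gradients along $\nabla F(\mathbf v)$, for each point $\mathbf v$ of a net. For Lemma 2, we apply it to $\eta_t\langle\mathbf h_t-\beta_t\mathbf g_t,\mathbf g_t\rangle$ with suitable weights $\beta_t$. This quantity is at most the decrease of $F_S$ in step $t$ minus a multiple of $\|\mathbf g_t\|^2$. The decreases telescope, and the subtracted terms control the length of the path.

For the iteration number in Theorem 3 we have $A\asymp\sqrt m$. Up to logarithms, the radius is then $\sqrt m$ and the statistical error is $R^2/m^2=1/m$. This is well below the target $1/\sqrt m$.

## 5 Discussions

**The original proof and its successors.** The plan of confining the iterates to a ball and applying a uniform bound there is due to Lei and Tang [1]. We also follow them in absorbing a variance term into the descent and in using the Cauchy–Schwarz inequality to bound the iterates. The two proofs use the following tools.

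| Step | Proof in [1] | Present proof |
|---|---|---|
| Computational error | Two martingales, with the Azuma–Hoeffding and a Bernstein-type inequality | First use of Lemma I.1 |
| Norm of iterates | A third, vector-valued martingale, with the Pinelis–Bernstein inequality | Read off from the same estimate |
| Statistical error | McDiarmid's inequality, symmetrization, Rademacher chaos and an entropy integral | Second use of Lemma I.1, on one net |

The decomposition of [1] has since been carried over to heavy-tailed noise [2] and to Nesterov's method [3]. We know of no earlier proof of (5) that avoids chaining. The further results of [1] on structured losses and gradient-dominated objectives require additional hypotheses and are not treated here.

**Computational errors.** The descent argument in expectation goes back to Ghadimi and Lan [4]. Liu et al. [5] obtain high-probability bounds by working directly with the exponential moment of a sequence taken from the convergence analysis. Lemma 2 follows this approach, with weights chosen to control the path length as well. Lemma I.1 is not new. Its numerical inequality is used by Cesa-Bianchi, Mansour and Stoltz [6], and martingale bounds of this type appear in Fan, Grama and Liu [7].

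**Uniform convergence of gradients.** Mei, Bai and Montanari [8] use nets at a single scale and pay a logarithm. Substituting such a bound into the argument of [1] would lose that logarithm in (5). Hendrickx and Olshevsky [9], in a study of convex SGD, obtain a logarithm-free bound in expectation through a version of Dudley's chaining inequality.

Variance-sensitive gradient bounds were developed by Zhang, Yang and Jin [10] for convex problems, and localized bounds by Xu and Zeevi [11]. The latter yield fast rates for SGD under gradient dominance [3]. Combining an empirical variance with a covering argument is an idea found in Maurer and Pontil [12], and Lemma 1 is a one-sided bound of this kind. Our contribution is to observe that such a bound, taken along the population gradient and combined with (2), makes the sharp estimates of [1] unnecessary.

**Stability-based analysis.** Lei [13] uses stability in gradients to obtain a dimension-free bound $O(n^{-1/6})$ on the expected population gradient norm. That result has a slower rate in $n$ and holds in expectation, so it does not imply Theorem 3.

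## 6 Conclusions

The general nonconvex learning rates of Lei and Tang follow from a scalar exponential inequality and one net. The simplification comes from using the variance assumption for the statistical error as well as for the computational error. It would be interesting to find an equally elementary proof of their dimension-free rates for structured losses, where a net of the parameter ball is too large.

## References

[1] Y. Lei and K. Tang, "Learning rates for stochastic gradient descent with nonconvex objectives," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 43, no. 12, pp. 4505–4511, 2021.

[2] S. Li and Y. Liu, "High probability guarantees for nonconvex stochastic gradient descent with heavy tails," in *International Conference on Machine Learning*, 2022.

[3] S. Li, P. Tang, and Y. Liu, "Improved learning rates for stochastic optimization," arXiv:2107.08686.

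[4] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, vol. 23, no. 4, pp. 2341–2368, 2013.

[5] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen, "High probability convergence of stochastic gradient methods," in *International Conference on Machine Learning*, 2023.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, pp. 321–352, 2007.

[7] X. Fan, I. Grama, and Q. Liu, "Exponential inequalities for martingales with applications," *Electronic Journal of Probability*, vol. 20, 2015.

[8] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *The Annals of Statistics*, vol. 46, no. 6A, pp. 2747–2774, 2018.

[9] J. M. Hendrickx and A. Olshevsky, "Convex SGD: Generalization without early stopping," arXiv:2401.04067.

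[10] L. Zhang, T. Yang, and R. Jin, "Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds," in *Conference on Learning Theory*, 2017, pp. 1954–1979.

[11] Y. Xu and A. Zeevi, "Towards optimal problem dependent generalization error bounds in statistical learning theory," arXiv:2011.06186.

[12] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Conference on Learning Theory*, 2009.

[13] Y. Lei, "Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems," in *Conference on Learning Theory*, 2023.

# Supplemental Material

## I A Concentration Inequality

**Lemma I.1.** *Let $X_1,\ldots,X_N$ be bounded random variables adapted to a filtration $(\mathcal F_k)_{k=0}^N$. Let $c,s>0$ be constants, with $X_k\le c/2$ for all $k$. With probability at least $1-e^{-s}$,*

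$$\sum_{k=1}^N\mathbb E[X_k\mid\mathcal F_{k-1}]\le\sum_{k=1}^N\Big(X_k+\frac{X_k^2}{c}\Big)+cs.$$

*Proof.* The function $\log(1-x)+x+x^2$ has derivative $x(1-2x)/(1-x)$, so its minimum on $(-\infty,1/2]$ is its value $0$ at the origin. Hence $e^{-x-x^2}\le1-x$ for $x\le1/2$. With $Y_k=X_k/c$ and $\mu_k=\mathbb E[Y_k\mid\mathcal F_{k-1}]$, this gives

$$\mathbb E\big[e^{\mu_k-Y_k-Y_k^2}\mid\mathcal F_{k-1}\big]\le e^{\mu_k}(1-\mu_k)\le1.$$

By successive conditioning, $\mathbb E\exp\big(\sum_k(\mu_k-Y_k-Y_k^2)\big)\le1$. By Markov's inequality, the sum in the exponent exceeds $s$ with probability at most $e^{-s}$. Multiplying by $c$ gives the claim. □

## II Proof on Uniform Comparison

*Proof of Lemma 1.* We must show that $\Phi\le M\varepsilon$ on $K$, where

$$\Phi(\mathbf w)=\|\nabla F(\mathbf w)\|-\|\nabla F_S(\mathbf w)\|-\frac1{2Mn}\sum_{i=1}^n\|\nabla f(\mathbf w;z_i)\|^2.$$

Each of the three terms is $L$-Lipschitz on $K$. For the third, this follows from $|p^2-q^2|\le2M|p-q|$ for $p,q\in[0,M]$.

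Fix $\mathbf v\in K$ and a deterministic unit vector $\mathbf u$ with $\langle\mathbf u,\nabla F(\mathbf v)\rangle=\|\nabla F(\mathbf v)\|$. The variables $X_i=\langle\mathbf u,\nabla f(\mathbf v;z_i)\rangle$ are independent and satisfy

$$\mathbb E X_i=\|\nabla F(\mathbf v)\|,\qquad \frac1n\sum_{i=1}^nX_i\le\|\nabla F_S(\mathbf v)\|,\qquad |X_i|\le\|\nabla f(\mathbf v;z_i)\|\le M.$$

Lemma I.1 with $c=2M$ therefore gives $\Phi(\mathbf v)\le2Ms/n$ with probability at least $1-e^{-s}$.

Let $r=M/(Lm)$, and let $\mathcal N$ be a maximal subset of $K$ with pairwise distances greater than $r$. The balls of radius $r/2$ about its points are disjoint and lie in $B_{R+r/2}$, so $|\mathcal N|\le(1+2R/r)^d$. By maximality, every point of $K$ is within distance $r$ of $\mathcal N$. Take $s=d\log(1+2R/r)+\ell$. A union bound over $\mathcal N$ shows that, with probability at least $1-\delta/2$,

$$\sup_K\Phi\le3Lr+\frac{2Ms}n=\frac Mm\Big(3+2\log(1+2mLR/M)+\frac{2\ell}d\Big)\le M\varepsilon.\qquad\square$$

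## III Proofs on Learning Rates

### III.1 Proof of Lemma 2

Put $\beta_t=L\max\{\eta_t,Q/A\}$. Since $Q/A\le\max_t\eta_t$, we have $\beta_t\le1/2$. Also $\sum_{t\le T}\beta_t\eta_t\le L\sum_{t\le T}(\eta_t+Q/A)\eta_t=2LQ$. Define

$$X_t=\eta_t\langle\mathbf h_t-\beta_t\mathbf g_t,\mathbf g_t\rangle .$$

By Assumption 2, both $\sqrt{\eta_t}\|\mathbf g_t\|$ and $\sqrt{\eta_t}\|\mathbf h_t\|$ are at most $G$, so $|X_t|\le2G^2$. We bound the three terms that occur in Lemma I.1 with $c=8G^2$.

First, (2) and $\beta_t\le1/2$ give

$$\mathbb E_tX_t=\eta_t\|\mathbf h_t\|^2-\beta_t\eta_t\mathbb E_t\|\mathbf g_t\|^2\ge\tfrac12\eta_t\|\mathbf h_t\|^2-\sigma^2\beta_t\eta_t.$$

Second, smoothness gives $F_S(\mathbf w_{t+1})\le F_S(\mathbf w_t)-\eta_t\langle\mathbf h_t,\mathbf g_t\rangle+\frac L2\eta_t^2\|\mathbf g_t\|^2$. Since $L\eta_t\le\beta_t$, it follows that

$$X_t\le F_S(\mathbf w_t)-F_S(\mathbf w_{t+1})-\tfrac12\beta_t\eta_t\|\mathbf g_t\|^2.$$

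Third, the Cauchy–Schwarz inequality, $\eta_t\|\mathbf g_t\|^2\le G^2$ and $\beta_t^2\le\beta_t$ give

$$\frac{X_t^2}{8G^2}\le\tfrac18\eta_t\|\mathbf h_t-\beta_t\mathbf g_t\|^2\le\tfrac14\eta_t\|\mathbf h_t\|^2+\tfrac14\beta_t\eta_t\|\mathbf g_t\|^2.$$

Insert these bounds into Lemma I.1 with $s=\ell$, where $\mathcal F_t$ is generated by $S,j_1,\ldots,j_t$. The risk differences sum to $F_S(0)-F_S(\mathbf w_{T+1})\le b$. After rearranging, with probability at least $1-\delta/2$,

$$\frac14\sum_{t=1}^T\eta_t\big(\|\mathbf h_t\|^2+\beta_t\|\mathbf g_t\|^2\big)\le b+2L\sigma^2Q+8G^2\ell=\frac D4.$$

This contains the first claim. On the same event, (1), the Cauchy–Schwarz inequality and $\beta_k\ge LQ/A$ give, for all $t\le T$,

$$\|\mathbf w_t\|^2\le\Big(\sum_{k=1}^T\eta_k\|\mathbf g_k\|\Big)^2\le A\sum_{k=1}^T\eta_k\|\mathbf g_k\|^2\le\frac{A^2D}{LQ}.\qquad\square$$

### III.2 Proof of Theorem 3

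Apply Lemma 1 with the deterministic choices

$$R=A\sqrt{D/(LQ)},\qquad K=B_R,\qquad M=LR+\tilde b.$$

With probability at least $1-\delta$, the conclusions of Lemmas 1 and 2 both hold, and then $\mathbf w_1,\ldots,\mathbf w_T\in K$. By (3), (2) and $\|\mathbf h_t\|\le M$,

$$\|\nabla F(\mathbf w_t)\|\le\|\mathbf h_t\|+\frac{\|\mathbf h_t\|^2+\sigma^2}{2M}+M\varepsilon\le\frac32\|\mathbf h_t\|+\frac{\sigma^2}{2M}+M\varepsilon.$$

Square this using $(p+q+r)^2\le3(p^2+q^2+r^2)$, and average with the weights $\eta_t/A$. By Lemma 2,

$$\mathcal E_T\le\frac{7D}A+\frac{\sigma^4}{M^2}+3M^2\varepsilon^2.\tag{III.1}$$

It remains to find the orders of these terms.

- We have $\eta_1T^{1-\theta}\le A\le\eta_1T^{1-\theta}/(1-\theta)$, so $A\asymp\sqrt m$. Since $T\ge1$, also $m\gtrsim1$.
- Since $Q\ge\eta_1^2$ and $\ell\ge\log2$, we have $8L\sigma^2\le D/Q\lesssim\ell$. Hence $m\lesssim M^2\lesssim m\ell$.
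- Since $LR\le M$ and $\log(1+2m)\lesssim m^{1/4}$, we have $\varepsilon\lesssim\ell m^{-3/4}$.

Substituting into (III.1) gives

$$\mathcal E_T\lesssim\frac{Q+\ell}{\sqrt m}+\frac1m+\frac{\ell^3}{\sqrt m}\lesssim\frac{Q+\ell^3}{\sqrt m},$$

which is (4).

To deduce (5), note that $Q+\ell^3\lesssim Q\ell^3$, since $Q$ and $\ell$ are bounded below. If $\theta>1/2$, then $Q\lesssim1$. If $\theta=1/2$, then $Q\lesssim\log(2T)$. If $\theta<1/2$, then $Q\lesssim T^{1-2\theta}$, so $Q/\sqrt m\lesssim T^{-\theta}\asymp m^{\frac\theta{2(\theta-1)}}$. □

### III.3 Proof of Proposition 4

This time apply Lemma 1 with

$$R=GT\sqrt{\eta_1},\qquad M=G/\sqrt{\eta_T},\qquad K=\Big\{\mathbf w\in B_R:\sup_z\|\nabla f(\mathbf w;z)\|\le M\Big\}.$$

The set $K$ is deterministic. By Assumption 2, each step has length at most $G\sqrt{\eta_1}$, and $\sup_z\|\nabla f(\mathbf w_t;z)\|\le M$ for $t\le T$. Thus $\mathbf w_1,\ldots,\mathbf w_T\in K$ almost surely, and the derivation of (III.1) applies unchanged.

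Since $T\asymp m^2$, we have $m\gtrsim1$, $A\asymp M^2\asymp m$ and $mLR/M\asymp m^{5/2}$. With $\Lambda=\log((2+m)/\delta)$, it follows that $D\lesssim\Lambda$ and $\varepsilon\lesssim\Lambda/m$. Therefore (III.1) gives $\mathcal E_T\lesssim\Lambda^2/m$ with probability at least $1-\delta$. □
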